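# Noisy Gradient Descent Merges States and Learns Every Turing Machine Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax differentiable finite-state transducers (DFSTs) trained on an expert's visible behavior often recover the expert's algorithm, although wrong controllers fit the same data. We prove that a gradient method has such a bias. The method is loss-normalized gradient descent from a random start, with Gaussian noise and a smooth convex penalty. On every dataset it first memorizes and then, within polynomially many steps, merges hidden states until no local merge remains. If some $n$-state controller fits the data, then after $d^{O(n)}$ steps at width $d$ the network uses fewer than $2n$ states. A weaker penalty and longer training give exactly the minimum. Consequently, the method exactly learns every grid agent on every input source from a finite dataset that does not depend on the width. When the teacher chooses the demonstrations, it exactly learns every $n$-state Turing machine from $O(n^2)$ hidden-state traces in $\mathrm{poly}(n)$ steps. The guarantees extend to the trained network without any stability assumption.

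## 1 Introduction

Exact learning asks a model to recover an algorithm on all inputs after seeing finitely many. For finite-state controllers, the classical tools are discrete: enumerate small controllers, or memorize the data in a tree and merge its states (Gold, 1978; Oncina and García, 1992).

Papazov, D'Angelo, and Flammarion (2026) showed experimentally that gradient training can also succeed. They train DFSTs on policy-trajectory observations (PTOs), which show an expert's actions on a grid and hide its control states. The extracted controllers add, multiply, and interpret Turing machines exactly.

Their work leaves two gaps. First, spurious controllers fit the same PTOs, and the bias that avoids them is posed as an open problem. Second, correctness of the network itself rests on assumptions about arbitrarily long executions. We address both gaps for their Softmax DFST and their loss.

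**An Optimizer That Merges States.** All logits pointing to a hidden state form one row of a matrix. We penalize variation inside each row and leave the row's common level almost free, much as one exempts biases from weight decay. Noise moves pointers between states whenever the loss allows it. Once a state has lost its last incoming pointer, its row diffuses far down and rarely returns. We prove that this effect removes redundant states in polynomial time, even when the dynamics needs exponential time to mix.

**Data on Which Merging Suffices.** Local merging cannot find a smallest controller on every dataset, because that problem is NP-hard. We show that longer training does find one. We also construct, for every Turing machine, a small set of PTOs on which local merging already forces the right answer.

$$\boxed{\text{Memorize (one step)}\ \longrightarrow\ \text{Merge }(d^{O(1)}\text{ steps})\ \longrightarrow\ \text{Near-Minimal Controller }(d^{O(n)}\text{ steps})}$$

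**Main Contributions.**

1. **State Merging in Polynomial Time.** On arbitrary data, the last iterate fits and has no mergeable state (Theorem 3.2).
2. **Convergence to a Smallest Controller.** Continued training nearly or exactly minimizes the number of states (Theorem 3.3). It therefore identifies every grid agent on every input source (Corollary 4.1).
3. **Polynomial-Time Exact Learning of Every Turing Machine.** A teacher needs only $O(n^2)$ PTOs of length $O(n)$, with no state labels (Theorem 4.2).
4. **Exactness of the Network.** The trained softmaxes round to one-hot vectors, so no extraction or leakage assumption is needed (Corollary 4.3).

**Remark.** The penalty is chosen for the analysis, training takes place in the saturated regime, and the polynomials have large degree. The theorems do not describe the Adam runs in the experiments above.

**Paper Organization.** Section 2 defines the model and the optimizer. Section 3 describes the bias, and Section 4 derives exact learning. Appendix A discusses related work, and the other appendices contain the proofs.

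## 2 Preliminaries

### 2.1 Policy-Trajectory Observations

A *grid agent* is a finite-state transducer that walks on $\mathbb Z^2$. At step $t$ it reads a symbol $x_t\in\Sigma$, writes $s_t\in\Sigma$, and makes a motion $m_t\in\{\mathtt L,\mathtt R,\mathtt U,\mathtt D,\mathtt S\}$, where $\mathtt S$ halts. State counts exclude the halting state. A *Turing machine* is a grid agent that uses only $\mathtt L,\mathtt R,\mathtt S$. A *PTO* is the sequence $(x_t,s_t,m_t)_t$ of one execution.

A dataset $\mathcal S$ is a finite nonempty set of finite PTOs, or finite PTO prefixes, of one agent. We write $N$ for its total number of steps. The alphabet size $k=|\Sigma|\ge2$ is fixed, and $C,C_0$ denote constants depending only on $k$.

### 2.2 Softmax DFSTs and Their Tables

**Definition 2.1 (Softmax DFST; Papazov et al., 2026).** A Softmax DFST of width $d$ computes
$$h_t=A[x_t]h_{t-1},\qquad \hat s_t=B[x_t]h_{t-1},\qquad \hat m_t=B'[x_t]h_{t-1},$$
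where $h_0\in\mathbb R^d$ and every column of every $A[x],B[x],B'[x]$ is the softmax of its own logits. The vector $\theta\in\mathbb R^D$ collects all $D\le Cd^2$ logits. The loss is
$$L(\theta)=\frac1{2N}\sum_{\text{steps of }\mathcal S}\big(\|\hat s_t-\mathbf 1_{s_t}\|^2+\|\hat m_t-\mathbf 1_{m_t}\|^2\big).$$

We call $h_0$ and the columns of the matrices $A[x]$ *pointers*. There are $P=kd+1$ of them. The other columns are *readouts*. The *gap* of a column is the difference between its two largest logits.

**Definition 2.2 (Table).** A *table* $a$ selects one entry in every column, and so defines a deterministic controller. The table $a(\theta)$ selects the largest logits. A table *fits* if it emits the expert's actions on the observations in $\mathcal S$.

A column is *used* if these runs read it, where the pointer after the last step of a trace is not read. A state is *used* if a used pointer selects it. We write $|a|$ for the number of used states.

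### 2.3 Training Procedure

For $z\in\mathbb R^q$ and $0<\omega\le1$, let
$$\rho_\omega(z)=(q+\omega)\log\frac{\omega+\sum_e e^{-z_e}}{q+\omega}+\sum_e z_e .$$
This function is smooth and convex, with minimum $\rho_\omega(0)=0$. To second order it equals $\frac12\big(\|z\|^2-(\sum_ez_e)^2/(q+\omega)\big)$. For small $\omega$, it is thus a weight decay that barely acts on the mean of $z$.

Fix a parameter $\kappa$ and set
$$\alpha=d^{-\kappa},\qquad \beta=d^{-2},\qquad M=d^5,\qquad \sigma=d^8 .$$
Let $Z_i\in\mathbb R^P$ list the logit of state $i$ in every pointer. The penalty is
$$R(\theta)=\sum_{i=1}^d\rho_\alpha(Z_i/\sigma)+\sum_{\text{readout logits }v}\rho_1(v/\sigma).$$

**Initialization.** The pointer logits of $\theta_{\rm init}$ are independent and uniform on $[-\sigma,\sigma]$. The readout logits are zero.

**Updates.** Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. Take one large step, $\theta_0=\theta_{\rm init}-\sigma N\nabla L(\theta_{\rm init})+\xi_0$. Then take $H$ steps of size $\eta=H^{-2/3}$,
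$$\theta_{t+1}=\theta_t-\eta\left(\beta\,\frac{\nabla L(\theta_t)}{L(\theta_t)+e^{-M}}+\nabla R(\theta_t)\right)+\sqrt{2\eta}\,\xi_{t+1},\tag{1}$$
and return $\theta_H$.

Throughout, $d\ge C_0N^2$ and $6\le\kappa\le d$. *With high probability* means with probability at least $1-C_0N^2/d$.

## 3 The Bias of Training

After the large step, the table is the prefix tree of the data: distinct histories occupy distinct states (Lemma C.1). All generalization comes later.

### 3.1 State Merging in Polynomial Time

**Definition 3.1 (Mergeable Table).** A fitting table is *$c$-mergeable* if it has distinct used states $i,j$ with the following property. After rewriting at most $c$ unused columns, with rewritten pointers selecting used states, every run on a training trace emits the expert's actions even if any of its arrivals at $j$ are diverted to $i$. Starting in $j$ counts as an arrival.

The definition places no bound on the number of pointers into $j$.

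**Theorem 3.2 (State Merging).** *Let $\kappa\ge4c+6$ and $H\ge d^{33\kappa}$. For every dataset, with high probability, $a(\theta_H)$ fits and is not $c$-mergeable, and every column of $\theta_H$ has gap at least $d^5$.*

For example, call two used states *twins* if they agree on every column that is used at both. Copying the remaining used columns of $j$ to $i$ shows that a table with twins is $3k$-mergeable.

The spurious arithmetic controllers of Papazov et al. (2026) count the digits of the left operand. Their last used counter state reads only the separator, while their start state reads only digits. These states are twins, so Theorem 3.2 with $c=3k$ excludes both controllers. Other wrong controllers may survive this stage.

### 3.2 Convergence to a Smallest Controller

**Theorem 3.3 (Occam's Razor).** *Let $n$ be the least value of $|a|$ over fitting tables, and let $H\ge d^{C_0\kappa n}$. With high probability, $a(\theta_H)$ fits, every gap is at least $d^5$, and*
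$$|a(\theta_H)|<n+\frac{(2k+3)\,n}{\kappa-3}.$$

The fixed choice $\kappa=2k+6$ gives fewer than $2n$ states. Any $\kappa\ge(2k+3)n+3$ gives exactly $n$. Neither bound worsens with the width.

**The Dependence on $n$.** Labeled strings are PTOs of an agent that scans right and writes the label on the first blank. Approximating the smallest consistent automaton within any polynomial is NP-hard (Pitt and Warmuth, 1993). Hence no learner attains the bound $2n$ on all datasets in time $\mathrm{poly}(N,n)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 4 Exact Learning

### 4.1 Every Agent on Every Input Source

**Corollary 4.1 (Identification).** *Let $I$ be any set of finite PTOs, or finite PTO prefixes, of an $n$-state grid agent. There is a finite $\mathcal S_0\subseteq I$, independent of $d$, with the following property. For every dataset $\mathcal S_0\subseteq\mathcal S\subseteq I$, training with $\kappa=2k+6$ and $H\ge d^{C_0\kappa n}$ yields, with high probability, a table that reproduces every trace in $I$.*

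*Proof.* Up to renaming, there are finitely many partial tables with fewer than $2n$ states. For each one that errs or is undefined on a trace in $I$, put one such trace in $\mathcal S_0$. By Theorem 3.3, the used part of the trained table has fewer than $2n$ states and reproduces $\mathcal S_0$. It therefore reproduces $I$. ∎

Reproducing a PTO implies the same closed-loop execution, because equal actions produce equal grids. The corollary thus covers addition, multiplication, and universal interpretation on all valid inputs.

### 4.2 Every Turing Machine in Polynomial Time

For arbitrary input sources, polynomial amounts of data do not suffice (Papazov and Flammarion, 2025). We therefore let the teacher prepare *worksheets*, which are initial grids that may contain marked symbols.

**Theorem 4.2 (Polynomial-Time Exact Learning).** *Let $T$ be an $n$-state Turing machine over $\Sigma$. There is an agent $\bar T$ with the same states, over $2k+1$ symbols, that acts exactly as $T$ on every grid over $\Sigma$. There is also a set of at most $(2k+1)n^2$ complete PTOs of $\bar T$, each of length at most $2n$, with the following property. Training on this set with $\kappa=6$ and $H\ge d^{198}$ yields, with high probability, a table whose used part is isomorphic to the minimal transducer of $\bar T$.*

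In particular, the trained controller executes $T$ on every input and for every horizon. A width $d=O(n^6)$ gives success probability $0.99$. The extension to $\bar T$ adds no states and does not slow ordinary computations.

### 4.3 Transferring Guarantees to the Network

**Corollary 4.3 (Neural Exactness).** *In the events above, evaluate each softmax after subtracting the largest logit of its column. If $e^{-d^5}$ underflows to zero and operations on $0$ and $1$ are exact, the network equals its table at all horizons. In exact real arithmetic, the network's argmax actions agree with the table for at least $e^{d^5}/(4d)$ steps.*

*Proof.* In the first case every column is exactly one-hot. In the second, the total mass that has left the table's run by the readout at step $t$ is at most $(t+1)de^{-d^5}<1/2$. ∎

## 5 Conclusion

Noise and a convex penalty suffice to turn gradient descent on a Softmax DFST into a state-merging learner. The same dynamics learns every Turing machine in polynomial time from suitable demonstrations, and eventually finds small controllers on all data. It remains open whether quadratic weight decay or minibatch noise gives the same guarantees.

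## References

- Abbe, Sandon (2020). On the universality of deep learning. *NeurIPS*.
- Angluin (1987). Learning regular sets from queries and counterexamples. *Inform. Comput.* 75.
- Back de Luca, Giapitzakis, Fountoulakis (2025). Learning to add, multiply, and execute algorithmic instructions exactly with neural networks. *NeurIPS*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. arXiv:2202.05214.
- Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Buzaglo et al. (2024). How uniform random weights induce non-uniform bias. *ICML*.
- Cheng, Wang, Zhang, Zhu (2023). Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*.
- Chow (1978). Testing software design modeled by finite-state machines. *IEEE Trans. Softw. Eng.* 4.
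- Clift, Murfet, Wallbridge (2021). Geometry of program synthesis. arXiv:2103.16080.
- Dalalyan (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B* 79.
- Gold (1978). Complexity of automaton identification from given data. *Inform. Control* 37.
- Hardt, Ma, Recht (2018). Gradient descent learns linear dynamical systems. *JMLR* 19.
- Liu, Mohanty, Raghavendra, Rajaraman, Wu (2024). Locally stationary distributions. arXiv:2405.20849.
- Musat (2026). Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.
- Oncina, García (1992). Inferring regular languages in polynomial updated time. *Pattern Recognition and Image Analysis*.
- Papazov, D'Angelo, Flammarion (2026). Differentiable exact learning. arXiv:2611.21486.
- Papazov, Flammarion (2025). Learning algorithms in the limit. *COLT*.
- Pfau, Bartlett, Wood (2010). Probabilistic deterministic infinite automata. *NeurIPS*.
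- Pitt, Warmuth (1993). The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM* 40.
- Portilheiro, Liebana, Saxe, Orbanz (2026). Renormalized entropy from symmetries. arXiv:2611.27889.
- Rousseau, Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B* 73.
- Sinclair (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1.
- Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton.
- Tsipory, Gaash, Harel, Srebro, Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- van Rossem, Saxe (2025). Algorithm development in neural networks: insights from the streaming parity task. *ICML*.

## Organization of the Appendix

- **Appendix A** reviews earlier work and credits the tools.
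- **Appendix B** divides parameter space into nearly log-concave cells.
- **Appendix C** reduces the training dynamics to inequalities on tables.
- **Appendix D** proves Theorems 3.2 and 3.3.
- **Appendix E** constructs the worksheets and proves Theorem 4.2.

Since $d\ge C_0N^2$, we may assume throughout that $d$ exceeds any fixed constant.

## A Related Work

**Grammatical Inference.** Discrete algorithms learn automata in polynomial time from suitable data (Gold, 1978; Oncina and García, 1992). Enumeration identifies every agent from PTOs (Papazov and Flammarion, 2025). Our worksheets realize the classical test sets of Chow (1978) and Angluin (1987) as grid executions. What is new here is the guarantee for gradient training.

**Guarantees for Gradient Training.** Hardt et al. (2018) treat linear dynamical systems with random inputs. Back de Luca et al. (2025) learn explicit instructions in the kernel regime, with a fixed memory budget. Abbe and Sandon (2020) emulate general learning algorithms by building them into the network. We keep the architecture fixed and allow hidden states and arbitrary closed-loop data.

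**Simplicity Bias.** Buzaglo et al. (2024), Clift et al. (2021), and Musat (2026) relate parameter volume or weight norm to the size of a solution. These results concern random or optimal interpolants and do not bound the time that training needs to reach them. Van Rossem and Saxe (2025) observe state merging in recurrent networks and model it with an effective theory. Portilheiro et al. (2026) study entropic bias under Langevin dynamics, and Tsipory et al. (2026) study the convergence of such dynamics in deep networks.

**Tools.** Small Dirichlet parameters are known to empty superfluous components (Rousseau and Mengersen, 2011), and Pfau et al. (2010) place related priors on automata. Our penalty encodes such a prior as a convex function through the Gumbel-max identity. Local stationarity of slowly mixing chains comes from Balasubramanian et al. (2022), Cheng et al. (2023), and Liu et al. (2024). The routing bound is the multicommodity-flow method (Sinclair, 1992).

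## B The Landscape

Put $W=\beta\log(1+e^ML)$ and $V=W+R$. Then (1) is the Euler scheme for the Langevin diffusion with potential $V$. Define
$$Z_R=\int e^{-R}\,d\theta,\qquad p=Z_R^{-1}e^{-R}\,d\theta,\qquad \mu=e^{-W}p\le p .$$
The *cell* $K_a$ is the convex cone on which the entries selected by $a$ have maximal logits. Its weight is $w(a)=p(K_a)$.

### B.1 The Loss on a Cell

Fix step $t$ of a training trace and one of the two readouts. A *path* consists of an entry of $h_0$, consecutive entries of $A[x_1],\dots,A[x_{t-1}]$, and an entry of the readout column that is reached. It is *wrong* if its last entry differs from the expert's label.

The *cost* of an entry is the largest logit in its column minus its own logit. Let $\Gamma(\theta)$ be the least total cost of a wrong path, over all steps and both readouts.

Costs are linear on a cell, so $\Gamma$ is concave there. If $a$ does not fit, then $\Gamma=0$ on $K_a$. If $a$ fits, every wrong path leaves the run of $a$ at a used column, so $\Gamma$ is at least the smallest gap of a used column.

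**Lemma B.1.** *Everywhere, $|W-\beta(M-2\Gamma)_+|\le1$, $\|\nabla V\|\le1$, and $\|\nabla^2V\|\le1$.*

*Proof.* Let $E$ be the largest probability that a readout assigns to wrong labels at a training step. Then $E^2/(2N)\le L\le2E^2$.

An entry of cost $v$ has probability between $e^{-v}/d$ and $e^{-v}$. Each readout at each step has at most $d^{N+1}$ paths, each with at most $N+1$ entries. Hence $|\log E+\Gamma|\le(N+1)\log d$, and so $|\log L+2\Gamma|\le d$. The function $\log(1+e^u)$ is $1$-Lipschitz and lies within $\log2$ of $u_+$. This gives the first claim.

In each squared error, replace one minus the correct probability by the sum of the wrong probabilities. Then $1+e^ML$ is a nonnegative combination of functions $e^f$, where each $f$ is a sum of at most $2(N+1)$ log-softmax entries. Each such entry has gradient norm at most $\sqrt2$ and Hessian norm at most $1$.

The gradient of $\log(1+e^ML)$ is an average of the vectors $\nabla f$. Its Hessian is the corresponding average of the $\nabla^2f$ plus the covariance of the $\nabla f$. Both derivatives of $W$ therefore have norm at most $C\beta N^2\le1/2$.

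Finally, $\|\nabla\rho_\omega\|_1\le2q+1$ and $\|\nabla^2\rho_\omega\|\le q+1$. Both derivatives of $R$ thus have norm at most $Cd^2/\sigma\le1/2$. ∎

In particular, $W\le1$ wherever $\Gamma\ge M$, and $W\ge d^3-1$ on cells that do not fit.

### B.2 The Weights of the Cells

Let $\lambda$ be a Gamma variable with shape and rate $\omega$. Given $\lambda$, let $e^{-z_1},\dots,e^{-z_q}$ be independent exponential variables with rate $\lambda$. Integrating out $\lambda$ shows that $z$ has density
$$\frac{\omega^\omega\cdot\omega(\omega+1)\cdots(\omega+q-1)}{(q+\omega)^{q+\omega}}\;e^{-\rho_\omega(z)}.\tag{2}$$
So under $p$, conditionally on the rates, the columns are independent races of exponential clocks, and the largest logit belongs to the first clock to ring. All clocks in the row $Z_i$ share one rate $\lambda_i$.

**Lemma B.2.** *The measure $p$ has the following properties.*

1. *Readouts are selected independently and uniformly. Pointers follow an independent exchangeable Pólya urn: if $n_i$ of $t$ exposed pointers select $i$, the next selects $i$ with probability $(n_i+\alpha)/(t+d\alpha)$.*
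2. *Given the table, any specified unselected entry is the runner-up in its column with probability at least $\alpha/(Cd)$.*
3. *Given the table, all gaps are at least $M$ with probability at least $1-C/d^2$. The same holds if we also condition on the runner-up of one column and measure that column's gap between its second and third logits.*
4. *We have $\log Z_R\le Cd^2\log d$ and $w(a)\ge e^{-Cd^2\log d}$. Moreover, $p(\|\theta\|_\infty>u\sigma/\alpha)\le CDe^{-u/2}$ for $u\ge0$.*

*Proof.* (1) Given the rates, each pointer selects $i$ with probability $\phi_i=\lambda_i/\sum_j\lambda_j$. The vector $\phi$ is Dirichlet with all parameters $\alpha$, which gives the urn. The readout logits are independent and identically distributed.

(2) Given the rates and a different winner, $i$ is runner-up with probability at least $\phi_i$. Given the table, $\phi_i$ has mean at least $\alpha/(P+1)$. For readouts, the claim follows from symmetry.

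(3) Condition on the rates and on the identities of the first $r\in\{1,2\}$ clocks in a column. If any clocks remain, let $\Lambda$ be their total rate. The $r$-th ringing time $Y$ has mean at most $r/\Lambda$, and the next wait is independent and exponential with rate $\Lambda$. The gap is below $M$ only if this wait is below $(e^{M/\sigma}-1)Y$. That has probability at most $2(e^{M/\sigma}-1)\le4/d^3$. Sum over the $3kd+1$ columns.

(4) The first two bounds follow from (2), part 1, and $\kappa\le d$. Each coordinate in (2) is $\log\lambda$ minus the logarithm of an independent standard exponential variable. The Gamma moment formula gives $\mathbb E\,e^{\pm\omega z_e/2}\le C$, uniformly in $\omega\le1$. Markov's inequality and a union bound give the tail estimate. ∎

### B.3 Cells and Bridges

Let $K_a^\sharp\subseteq K_a$ be the set where all gaps are at least $M$. For fitting $a$, Lemmas B.1 and B.2 give
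$$\mu(K_a^\sharp)\ge w(a)/6,\qquad \mu(K_a\setminus K_a^\sharp)\le Cw(a)/d^2.\tag{3}$$

Call a pair of tables $\{a,b\}$ *safe* if they differ in one column and no wrong path consists only of entries selected by $a$ or $b$. Both tables then fit. Rewriting an unused column of a fitting table is always safe.

The *bridge* $K_{ab}$ is the set where, in every column, each entry selected by $a$ or $b$ exceeds all entries selected by neither by at least $M$. It is a convex subset of $K_a\cup K_b$. For a safe pair, $\Gamma\ge M$ on the bridge, and Lemma B.2 gives
$$\mu(K_{ab}\cap K_a)\ge\alpha\,w(a)/(Cd).\tag{4}$$

Write $F_K$ for the $\mu$-average of a function $F$ over a set $K$.

**Lemma B.3.** *Let $K$ be a fitting cell, or a convex set on which $\Gamma\ge M$, and suppose $\mu(K)\ge e^{-d^3}$. Every smooth $F$ satisfies*
$$\int_K(F-F_K)^2\,d\mu\le d^{25+2\kappa}\int_K\|\nabla F\|^2\,d\mu .$$

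*Proof.* In both cases $(M-2\Gamma)_+$ is convex on $K$. By Lemma B.1, the normalized restriction of $\mu$ to $K$ has density within a factor $e^2$ of a log-concave probability density. By Lemma B.2(4), its tail at $\|\theta\|_\infty=u\sigma/\alpha$ is at most $CDe^{d^3-u/2}$. Its second moment is therefore at most $CD(d^3\sigma/\alpha)^2\le Cd^{24+2\kappa}$.

The Poincaré constant of a log-concave probability measure is at most a universal constant times its second moment (Bobkov, 1999). Changing the density by a bounded factor changes both quantities by bounded factors. ∎

By (3), (4), and Lemma B.2(4), the lemma applies to all fitting cells and all bridges of safe pairs.

## C The Training Dynamics

### C.1 Memorization

**Lemma C.1.** *With probability at least $1-(N^2+C)/d$ over $\theta_{\rm init}$, the point $\bar\theta=\theta_{\rm init}-\sigma N\nabla L(\theta_{\rm init})$ has a fitting table in which distinct histories reach distinct states. On this event, the conditional law $\nu_0$ of $\theta_0$ satisfies $\nu_0\le e^{d^3/2}\mu$.*

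*Proof.* All pointer gaps are at least $M$, except with probability $PdM/(2\sigma)\le C/d$.

At most $N$ distinct observation prefixes precede a training step. Expose their states in order of length. Until a collision occurs, each prefix reads a fresh uniform pointer. A collision thus has probability at most $N^2/d$. Assume that neither failure occurs.

All readouts are uniform at $\theta_{\rm init}$, so the pointer gradient vanishes. The large step sets the logits of a readout column at symbol $x$ and state $j$, with $q$ entries, to
$$\frac\sigma q\sum_{\text{steps with }x_t=x}h_{t-1}(j)\,\big(\mathbf 1_{y_t}-\tfrac1q\mathbf 1\big),$$
where $y_t$ is the label. Each $h_{t-1}$ has mass at least $1-Nde^{-M}$ on the table's state. All steps that use this column have the same history, and hence the same label. That label leads by at least $\sigma/(2q)\ge M$. Therefore $\Gamma(\bar\theta)\ge M$ and $W(\bar\theta)\le1$.

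Pointer logits have size at most $\sigma$ and readout logits at most $\sigma N$, so $R(\bar\theta)\le Cd^2$. Since $V$ is $1$-Lipschitz,
$$\frac{d\nu_0}{d\mu}\le Z_R\,e^{V(\theta)-\|\theta-\bar\theta\|^2/2}\le Z_R\,e^{V(\bar\theta)+1/2}\le e^{d^3/2}.\qquad∎$$

From now on we condition on such a $\theta_{\rm init}$. Put $\tau=H\eta=H^{1/3}$ and assume $\tau\ge d^5$.

### C.2 Local Stationarity of the Last Iterate

**Lemma C.2.** *The law of $\theta_H$ is within total variation $2/d$ of a probability measure $\nu=F^2\mu$ satisfying*
$$\nu\le e^{d^3/2}\mu,\qquad\int\|\nabla F\|^2\,d\mu\le d^7/\tau .$$

*Proof.* Let $\nu_t$ be the law of the diffusion $d\theta=-\nabla V\,dt+\sqrt2\,d\mathsf B_t$ started from $\nu_0$. By Girsanov's theorem, as in Dalalyan (2017), and Lemma B.1, the relative entropy of the Euler scheme with respect to this diffusion up to time $\tau$ is at most
$$\tfrac\tau4(\eta^2+2D\eta)\le D/\tau\le d^{-2}.$$
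Pinsker's inequality puts the law of $\theta_H$ within $1/d$ of $\nu_\tau$.

Let $\pi$ be the normalization of $\mu$, let $f_t=d\nu_t/d\pi$, and put $J=d^3/2$. Invariance of $\mu$ gives $\nu_t\le e^J\mu\le e^J\pi$. Define $\nu$ as the average of $\nu_t$ over $t\in[\tau,\tau+\tau/d^4]$.

The entropy dissipation identity (Bakry et al., 2014) gives
$$\int_0^\infty\!\!\int\|\nabla\log f_t\|^2\,d\nu_t\,dt\le \mathrm{KL}(\nu_0\|\pi)\le J .$$
Fisher information is convex, so $4\int\|\nabla F\|^2d\mu\le Jd^4/\tau$.

It remains to compare $\nu$ with $\nu_\tau$. For $1<r\le2$, a symmetric Markov semigroup extends analytically, by contractions on $L^r(\pi)$, to the sector whose half-angle is $2(1-1/r)$ right angles (Stein, 1970, Chapter III, Theorem 1).

Choose $1-1/r=1/J$. Then $\|f_0\|_r\le\|f_0\|_\infty^{1/J}\le e$, and the sector contains the open disc of radius $2t/J$ around $t$. Cauchy's estimate gives $\|\partial_tf_t\|_1\le eJ/(2t)$. Integrating over the averaging window puts $\nu$ within $1/d$ of $\nu_\tau$. ∎

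### C.3 Reduction to Tables

For fitting $a$, abbreviate $F_a=F_{K_a}$. Put $\delta=d^{36+3\kappa}/\tau$.

**Proposition C.3.** *The measure $\nu$ has the following properties.*

1. *We have $\sum_aw(a)F_a^2\le6$. For every set $X$ of fitting tables, $\nu(a(\theta)\in X)\le\sum_{a\in X}w(a)F_a^2+\delta$.*
2. *With $\nu$-probability at least $1-C/d^2-2\delta$, the table fits and all gaps are at least $M$.*
3. *We have $\sum_{\{a,b\}\text{ safe}}\min\{w(a),w(b)\}\,(F_a-F_b)^2\le\delta$.*

*Proof.* Let $v_a=\int_{K_a}(F-F_a)^2d\mu$. Lemmas B.3 and C.2 give $\sum_av_a\le\delta$. Part 1 follows from $\nu(K_a)=\mu(K_a)F_a^2+v_a$ and $w(a)/6\le\mu(K_a)\le w(a)$.

For part 2, the cells that do not fit have total $\nu$-mass at most $e^{d^3/2}e^{1-d^3}$. For fitting $a$,
$$\nu(K_a\setminus K_a^\sharp)\le2F_a^2\,\mu(K_a\setminus K_a^\sharp)+2v_a .$$
Sum over $a$, using (3) and part 1.

For part 3, integrate $(F_a-F_{K_{ab}})^2\le2(F-F_a)^2+2(F-F_{K_{ab}})^2$ over $K_{ab}\cap K_a$, and do the same for $b$. By (4) and Lemma B.3,
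$$\min\{w(a),w(b)\}(F_a-F_b)^2\le Cd^{26+3\kappa}\int_{K_a\cup K_b}\|\nabla F\|^2d\mu .$$
Each table belongs to at most $D\le Cd^2$ pairs. Summing and applying Lemma C.2 finishes the proof. ∎

**Routing.** Suppose each $a\in X$ is assigned a random walk of at most $\ell$ safe moves, ending at $a^+$. Suppose also that every table $b$ has *load*
$$\sum_{a\in X}w(a)\Pr(\text{the walk from }a\text{ visits }b)\le\Omega\,w(b).$$
Erase loops and apply Cauchy–Schwarz along each walk. The weight crossing a safe pair is at most the load of either endpoint, so part 3 gives
$$\sum_{a\in X}w(a)\,\mathbb E(F_a-F_{a^+})^2\le\ell\,\Omega\,\delta.\tag{5}$$

## D Proofs of the Bias Theorems

Let $u_0=1$ and $u_y=\alpha(\alpha+1)\cdots(\alpha+y-1)/y!$. Then
$$\alpha/P\le u_y\le\alpha\qquad(1\le y\le P).\tag{6}$$
By Lemma B.2(1), $w(a)$ is proportional to $\prod_i n_i!\,u_{n_i}$, where $n_i$ counts all pointers to $i$, used or not.

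Moving one pointer from $j$ to $i$ multiplies $w$ by $(n_i+\alpha)/(n_j-1+\alpha)$. This factor is always at least $\alpha/P$, and it is at least $1/P$ if $n_i\ge1$. Rewriting a readout leaves $w$ unchanged.

### D.1 Proof of Theorem 3.2

Let $X$ be the set of $c$-mergeable tables. For each $a\in X$, fix states $i,j$ and a rewriting as in Definition 3.1. The walk from $a$ first performs the rewriting. It then redirects all pointers from $j$ to $i$, in uniformly random order.

The rewriting moves are safe because they change unused columns. The redirections are safe because every path through two consecutive tables is a run of the rewritten table with some arrivals at $j$ diverted. The walk has length at most $c+P\le d^2$.

**Load of the Rewriting.** At most $(D+1)^c$ tables reach a given $b$ within $c$ rewrites. Rewritten pointers select used states, so each source has weight at most $P^cw(b)$. This stage therefore puts load at most $d^{4c}w(b)$ on $b$.

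**Load of the Redirections.** Fix $i,j$ and a table $b$ with $y$ pointers to $j$ and $t-y$ pointers to $i$. Consider rewritten tables $a'$ that can reach $b$ and have $z\ge y$ pointers to $j$. Both states are used in $a'$, so $1\le z\le t-1$.

There are at most $\binom{t-y}{z-y}$ such tables, and each visits $b$ with probability $1/\binom zy$. Their total contribution, relative to $w(b)$, is at most
$$\frac{\binom{t-y}{z-y}}{\binom zy}\cdot\frac{z!\,(t-z)!\,u_zu_{t-z}}{y!\,(t-y)!\,u_yu_{t-y}}=\frac{u_zu_{t-z}}{u_yu_{t-y}}.$$
The factorials cancel, which is why a large in-degree creates no barrier. By (6), the sum over $z$ is at most $P^3$ if $y\ge1$, and at most $P^2\alpha$ if $y=0$.

Now multiply by $d^{4c}$ and sum over the $d^2$ pairs $(i,j)$. The total load satisfies $\Omega\le d^{4c+6}$. Walks end only when $y=0$, so the weight ending at $b$ is at most $d^{4c+5}\alpha\,w(b)\le w(b)/d$.

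**Conclusion.** By (5) and Proposition C.3(1),
$$\sum_{a\in X}w(a)F_a^2\le2\sum_{a\in X}w(a)\,\mathbb EF_{a^+}^2+2d^{4c+8}\delta\le\frac{12}d+2d^{4c+8}\delta .$$
Since $\tau\ge d^{11\kappa}$ and $\kappa\ge4c+6$, we have $d^{4c+8}\delta\le d^{38-7\kappa}\le d^{-4}$. Proposition C.3 shows that the theorem's conclusion fails with $\nu$-probability at most $C/d$. Lemmas C.1 and C.2 transfer this bound to $\theta_H$. ∎

### D.2 Proof of Theorem 3.3

Fix a fitting table $a^*$ with $n$ used states. It has at most $\ell=3kn+1$ used columns. For an injection $\varphi$ of its used states into $\{1,\dots,d\}$, let $Y_\varphi$ be the set of tables containing the renamed copy of these columns. All tables in $Y_\varphi$ fit.

Expose the copied columns first in the urn. The first pointer has probability $1/d$. Every other pointer has probability at least $1/(P+1)$, with an extra factor $\alpha$ for each of the $n-1$ pointers that open a new state. Including the readouts,
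$$w(Y_\varphi)\ge\alpha^{n-1}d^{-1-2kn}.$$

Let $K_\varphi$ be the convex set where every copied column has its prescribed maximizer and gap at least $M$. On this set $\Gamma\ge M$, and it contains $K_b^\sharp$ for every $b\in Y_\varphi$. Write $F_\varphi=F_{K_\varphi}$. By Cauchy–Schwarz and (3),
$$F_\varphi^2\le1/\mu(K_\varphi)\le6\,\alpha^{1-n}d^{1+2kn}.\tag{7}$$
Next, integrate $(F_b-F_\varphi)^2\le2(F-F_b)^2+2(F-F_\varphi)^2$ over each $K_b^\sharp$. Lemmas B.3 and C.2 give
$$\sum_{b\in Y_\varphi}w(b)(F_b-F_\varphi)^2\le24\,\delta.\tag{8}$$

**Routing to a Copy.** Every fitting table $a$ has at least $d-N\ge n$ unused states. Choose $\varphi=\varphi(a)$ with image among them. Write the copy into these states one column at a time, and switch the start pointer last. Call the resulting table $a^+\in Y_\varphi$.

The first moves are safe because they change unused columns. The last is safe because a path reads the start pointer only once, and both starting states reproduce the data. Each move multiplies $w$ by at least $\alpha/P$, so
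$$\Omega\le\big((D+1)P/\alpha\big)^\ell\le d^{(\kappa+4)\ell}.$$

**Large Tables Have Small Weight.** Let $y=\lceil(2k+3)n/(\kappa-3)\rceil$, and let $X$ be the set of fitting tables with $|a|\ge n+y$. In the urn, each pointer after the first opens a new state with conditional probability at most $d\alpha$. Hence
$$w(X)\le(Pd\alpha)^{n+y-1}\le(d^3\alpha)^{n+y-1}.$$

**Conclusion.** Write $F_a=(F_a-F_{a^+})+(F_{a^+}-F_{\varphi(a)})+F_{\varphi(a)}$. There are at most $d^n$ injections, so (5), (7), and (8) give
$$\sum_{a\in X}w(a)F_a^2\le3\ell\,\Omega\,\delta+72\,d^n\Omega\,\delta+18\,d^{(2k+3)n-2-(\kappa-3)y}.$$
The last term is at most $18/d^2$ by the choice of $y$. The other two are at most $1/d$ when $H\ge d^{C_0\kappa n}$. Proposition C.3 and Lemmas C.1 and C.2 now show that, with high probability, the table fits, all gaps are at least $M$, and $|a(\theta_H)|\le n+y-1$. ∎

## E Worksheets for Turing Machines

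### E.1 The Extended Agent

Add a marked copy $\bar x$ of each $x\in\Sigma$, and a terminal symbol $\#$. On $\Sigma$, the agent $\bar T$ acts as $T$. On $\#$, it writes $\#$ and stops. On $\bar x$, it changes state as $T$ does on $x$ and acts as follows.

| Action of $T$ on $x$ | Action of $\bar T$ on $\bar x$ |
|---|---|
| $(y,\mathtt L)$ | $(y,\mathtt D)$ |
| $(y,\mathtt R)$ | $(\bar y,\mathtt D)$ |
| $(y,\mathtt S)$ | $(y,\mathtt S)$ |

The *response* of a state to a word is the resulting action sequence, cut after the first stop. Delete unreachable states and identify states with equal responses to all words. This gives the minimal transducer, with at most $n$ states. The actions on $x$ and $\bar x$ determine each other, so marked words distinguish any two remaining states.

**Access Words.** Breadth-first search gives a prefix-closed set $\mathcal U$ of marked words of length at most $n-1$, containing one word $u_q$ that reaches each state $q$.

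**Test Words.** Start with $\mathcal W=\{\#\}$, and call two states equivalent if they have equal responses on $\mathcal W$. Whenever a word $\bar xv$ with $v\in\mathcal W$ splits a class, add it to $\mathcal W$.

When this stops, equivalent states have equal actions and equivalent successors, so they are equal. Thus $\mathcal W$ distinguishes all states. It is closed under nonempty suffixes and contains at most $n$ words, each of length at most $n$.

**The Dataset.** Consider all words $uxv$, where $u\in\mathcal U$, $v\in\mathcal W$, and $x$ is a marked symbol, a symbol of $\Sigma$, or empty. While reading such a word, $\bar T$ moves down at every nonstopping step except for at most one sideways step. It never revisits a cell.

We can therefore write the word along this route on an otherwise blank grid. The agent halts on that grid, at $\#$ or earlier. Let $\mathcal S$ contain the resulting PTOs. There are at most $(2k+1)n^2$ of them, each of length at most $2n$.

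### E.2 Proof of Theorem 4.2

By Theorem 3.2 with $c=0$, it suffices to consider a fitting table $a$ that is not $0$-mergeable.

Let $c_q$ be the state of $a$ after $u_q$. It is used, and it responds to $\mathcal W$ as $q$ does. Hence these *core states* are distinct. Each $c_q$ also emits the expert's action on every symbol.

Take a nonstopping transition from $q$ to $q'$ on a symbol $x$, and let $j$ be the state of $a$ after $u_qx$. Then $j$ is used and has the same responses on $\mathcal W$ as $i=c_{q'}$. If $j$ is a core state, it must equal $i$.

Suppose instead that $j$ is not a core state. Consider a run on a training word $ux'v$ in which some arrivals at $j$ are diverted to $i$. We claim that, at every point, the current state's response to the unread word equals the expert's remaining actions.

The claim holds initially, and ordinary steps of $a$ preserve it. Since $\mathcal U$ is prefix-closed, the run stays in the core while reading $u$. So at any arrival at $j$, the unread word is a nonempty suffix of $v$ and belongs to $\mathcal W$. The states $i$ and $j$ respond equally to this word, so a diversion also preserves the claim.

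Thus $a$ is $0$-mergeable, a contradiction. Every nonstopping transition from the core therefore enters the correct core state, and $q\mapsto c_q$ is an isomorphism from the minimal transducer of $\bar T$ onto the used part of $a$. ∎
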